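# A Short Proof of the Convergence Rate of the Unscented Transformation for Symmetric Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Filtering in a nonlinear state-space model requires the mean and covariance matrix of $\mathbf y=f(\mathbf x)$, and the cross-covariance matrix of $\mathbf x$ and $\mathbf y$. Suppose that $\mathbf x$ is symmetric about its mean, with covariance matrix $h\mathbf P^*$ and absolute central moments of each order $n$ at most $(hM)^{n/2}$. Suppose also that $f$ is the sum of its Taylor series at the mean, where its derivatives of order $n$ are bounded by $K^n$. Ahn and Chan proved that the unscented transformation then has error $O(h^2)$ for all three quantities, whereas linear approximation has error $O(h)$ for the mean and $O(h^2)$ for the two matrices. We give a short, self-contained proof under the same assumptions. Once $f$ is split into odd and even parts, one three-line calculation covers both the true distribution and the sigma points, and yields all six rates.

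KEYWORDS: Unscented transformation; linear approximation; convergence rate; symmetric distribution.

## 1. INTRODUCTION

A filter for a nonlinear state-space model must repeatedly pass a mean and a covariance matrix through a nonlinear function. The extended Kalman filter does so by linearizing the function. The unscented transformation (UT) of Julier and Uhlmann (1997) instead averages the function over a few deterministic sigma points. When the model comes from a differential equation discretized with step $h$, the input covariance matrix is typically of order $h$, and the two methods can be compared by their errors as $h\to0$.

The traditional way to assess the UT is to compare Taylor series term by term, noting that odd terms cancel by symmetry (Julier, Uhlmann and Durrant-Whyte 2000). Ahn and Chan (2011, Theorem 4) turned this comparison into six error rates for symmetric distributions, under growth conditions on the moments and derivatives. Their work was published as Ahn and Chan (2013); we follow the statement in the 2011 manuscript. Their proof derives separate infinite series for the true and approximate moments, including double series for the covariance matrices. It then bounds each family of terms by multinomial expansion.

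Among later works, Menegaz, Ishihara, Borges and Vargas (2015) re-examined the order to which the UT matches the covariance and cross-covariance matrices. Easley and Berry (2021) treated the UT as a quadrature rule, which is exact for cubic polynomials when the skewness vanishes. Huang, Schneider and Stuart (2022, Lemma 1) gave first order accuracy of the mean and second order accuracy of the covariances for a modified UT with normal input.

We prove the whole theorem of Ahn and Chan without deriving a series for any moment. The true expectation and the sigma-point average share three elementary properties, and these alone determine the required moments up to $O(h^2)$. Hence the calculation is done once, and the errors of linear approximation are read off from its result. No series are multiplied, and no product such as $ff^T$ is differentiated, as it would be if a quadrature error bound were applied to each moment.

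The ingredients are classical. Moment matching and cancellation by symmetry are due to Julier and Uhlmann. The split into odd and even parts underlies antithetic variates (Hammersley and Morton 1956) and the divided-difference filters of Nørgaard, Poulsen and Ravn (2000). Our contribution is the short argument that combines them.

Section 2 recalls the two approximations, Section 3 states the results, and Section 4 concludes. The complete proof of the theorem is in Appendices A and B.

## 2. UNSCENTED TRANSFORMATION AND LINEAR APPROXIMATION

Let $\mathbf x$ be a random vector in $\Omega\subseteq\mathbb R^c$ with mean $\boldsymbol\mu$ and covariance matrix $\mathbf P$, and put $\tilde{\mathbf x}=\mathbf x-\boldsymbol\mu$. Let $\mathbf y=f(\mathbf x)$, where $f:\Omega\to\mathbb R^q$. We wish to approximate $E(\mathbf y)$, $\mathbf P_{\mathbf y}=\operatorname{Cov}(\mathbf y)$ and $\mathbf P_{\mathbf{xy}}=\operatorname{Cov}(\mathbf x,\mathbf y)$.

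Fix $\lambda>-c$. Any matrix square root of $(c+\lambda)\mathbf P$ supplies vectors $\mathbf s_1,\dots,\mathbf s_c\in\mathbb R^c$ with

$$\sum_{i=1}^c\mathbf s_i\mathbf s_i^T=(c+\lambda)\mathbf P. \tag{1}$$

Set $\mathbf s_0=\mathbf 0$ and $\mathbf s_{c+i}=-\mathbf s_i$ for $1\le i\le c$. The sigma points are $\boldsymbol\mu+\mathbf s_i$, $0\le i\le 2c$, and they must lie in $\Omega$ for the UT to be defined. Their weights are $W_0=\lambda/(c+\lambda)$, which may be negative, and $W_i=1/\{2(c+\lambda)\}$ for $i\ge1$. With $\mathbf y_i=f(\boldsymbol\mu+\mathbf s_i)$, the UT gives

$$\hat{\mathbf y}=\sum_{i=0}^{2c}W_i\mathbf y_i,\qquad
\hat{\mathbf P}_{\mathbf y}=\sum_{i=0}^{2c}W_i(\mathbf y_i-\hat{\mathbf y})(\mathbf y_i-\hat{\mathbf y})^T,\qquad
\hat{\mathbf P}_{\mathbf{xy}}=\sum_{i=0}^{2c}W_i\mathbf s_i(\mathbf y_i-\hat{\mathbf y})^T. \tag{2}$$

With $\mathbf H$ the Jacobian matrix of $f$ at $\boldsymbol\mu$, linear approximation gives

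$$\hat{\mathbf y}_L=f(\boldsymbol\mu),\qquad \hat{\mathbf P}_{\mathbf y,L}=\mathbf{HPH}^T,\qquad \hat{\mathbf P}_{\mathbf{xy},L}=\mathbf{PH}^T. \tag{3}$$

## 3. ERROR RATES OF UT

Both $f$ and the distribution of $\mathbf x$ may depend on $h\in(0,1]$. We write $|\cdot|$ for the largest absolute entry of a vector or matrix. As in Ahn and Chan (2011), $f$ is assumed throughout to be analytic, in the sense that it equals its Taylor series about $\boldsymbol\mu$ on $\Omega$:

$$f(\boldsymbol\mu+\mathbf u)=f(\boldsymbol\mu)+g(\mathbf u),\qquad g=\sum_{n\ge1}g_n,\qquad g_n(\mathbf u)=\frac1{n!}\Big(\sum_{j=1}^cu_j\frac{\partial}{\partial x_j}\Big)^nf(\boldsymbol\mu). \tag{4}$$

Their two conditions involve constants $M,K>0$ that do not depend on $h$. Each is required for all non-negative integers $k_1,\dots,k_c$, with $n=k_1+\dots+k_c$.

**Condition 1.** $E|\tilde x_1^{k_1}\cdots\tilde x_c^{k_c}|\le(hM)^{n/2}$.

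**Condition 2.** $\big|\partial^nf(\boldsymbol\mu)/\partial x_1^{k_1}\cdots\partial x_c^{k_c}\big|\le K^n$.

For a continuous scalar, vector or matrix function $\varphi$ of $\mathbf u\in\mathbb R^c$, let $\mathcal A\varphi$ denote *either* of the two averages

$$E\{\varphi(\tilde{\mathbf x})\}\qquad\text{or}\qquad\sum_{i=0}^{2c}W_i\,\varphi(\mathbf s_i). \tag{5}$$

Put $r=\sqrt{M\max(1,c+\lambda)}$, $w=\sum_i|W_i|$ and $B_h=\{\mathbf u:|\mathbf u|\le r\sqrt h\}$. The first lemma lists what the two averages have in common.

**Lemma 1.** *Suppose that $\mathbf x$ is symmetric about its mean and Condition 1 holds. Then, for both choices of $\mathcal A$,*

1. *$\mathcal A1=1$ and $\mathcal A(\mathbf u\mathbf u^T)=\mathbf P$;*
2. *$\mathcal A\varphi=0$ whenever $\varphi$ is odd;*
3. *$|\mathcal A\varphi|\le w\sup_{B_h}|\varphi|$.*

The second lemma concerns the odd part $a=g_1+g_3+\cdots$ and the even part $b=g_2+g_4+\cdots$ of $g$.

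**Lemma 2.** *Under Condition 2, $a$ and $b$ are well defined and continuous on $\mathbb R^c$. Uniformly on $B_h$,*

$$\mathbf{Hu}=O(h^{1/2}),\qquad g_2=O(h),\qquad a-\mathbf{Hu}=O(h^{3/2}),\qquad b-g_2=O(h^2).$$

Both lemmas are proved in Appendix A. They lead to the main result, which is proved in Appendix B.

**Theorem 3** (Ahn and Chan 2011, Theorem 4). *Let $\mathbf x$ be symmetric about its mean, with $\mathbf P=h\mathbf P^*$ for a fixed positive definite matrix $\mathbf P^*$. Assume (4) and Conditions 1 and 2. Then*

$$E(\mathbf y)-\hat{\mathbf y}=O(h^2),\qquad \mathbf P_{\mathbf y}-\hat{\mathbf P}_{\mathbf y}=O(h^2),\qquad \mathbf P_{\mathbf{xy}}-\hat{\mathbf P}_{\mathbf{xy}}=O(h^2),$$

$$E(\mathbf y)-\hat{\mathbf y}_L=O(h),\qquad \mathbf P_{\mathbf y}-\hat{\mathbf P}_{\mathbf y,L}=O(h^2),\qquad \mathbf P_{\mathbf{xy}}-\hat{\mathbf P}_{\mathbf{xy},L}=O(h^2).$$

*The bounds hold for all $0<h\le1$, with constants depending only on $c$, $\lambda$, $M$ and $K$.*

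**Remark 1.** Under Condition 2, assumption (4) is automatic if $f$ is real analytic on a connected open set containing $\Omega$. Indeed, the Taylor series then converges everywhere, and the identity theorem applies.

**Remark 2.** The proof of Lemma 1 shows that Condition 1 forces $\mathbf x$ to be bounded, so the condition excludes normal distributions. The same argument nevertheless gives all six rates if Condition 1 is replaced by

$$\sup_{0<h\le1}E\exp\big(2cK|\tilde{\mathbf x}|/\sqrt h\big)<\infty \tag{6}$$

and the other assumptions are kept. The constants then depend on $\mathbf P^*$ and this supremum in place of $M$. Condition (6) holds for $\mathbf x\sim N(\boldsymbol\mu,h\mathbf P^*)$. Appendix C gives the details of this extension.

## 4. CONCLUSION

Under the assumptions of Theorem 3, the true distribution and the weighted sigma points are both symmetric, have the same covariance matrix, and lie within $O(\sqrt h)$ of the mean. These facts fix the transformed mean and both covariance matrices up to $O(h^2)$. To that accuracy, linear approximation misses only the quadratic term of the mean, which accounts for its one slower rate.

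## APPENDIX A. DERIVATION OF LEMMAS 1 AND 2

*Proof of Lemma 1.* For $t>\sqrt{hM}$, Markov's inequality and Condition 1 give

$$\Pr(|\tilde x_j|\ge t)\le(\sqrt{hM}/t)^n\to0\qquad\text{as }n\to\infty.$$

Hence $\tilde{\mathbf x}\in B_h$ almost surely. By the diagonal of (1), the square of the $j$th coordinate of any $\mathbf s_i$ is at most $(c+\lambda)E\tilde x_j^2\le(c+\lambda)hM$, so $\mathbf s_i\in B_h$ as well. Since $w\ge\sum_iW_i=1$, part 3 follows.

Parts 1 and 2 hold for the expectation by hypothesis. For the sigma points, they follow from $\sum_iW_i=1$, equation (1), and the equal weights of $\mathbf s_i$ and $-\mathbf s_i$. □

*Proof of Lemma 2.* By (4) and Condition 2, $n!\,g_n(\mathbf u)$ is a sum of $c^n$ terms, each bounded by $(K|\mathbf u|)^n$. Thus $|g_n(\mathbf u)|\le(cK|\mathbf u|)^n/n!$, and the series for $a$ and $b$ converge uniformly on bounded sets. Because $h^{n/2}\le h^{k/2}$ for $n\ge k$,

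$$\sum_{n\ge k}|g_n(\mathbf u)|\le h^{k/2}\exp\big(cK|\mathbf u|/\sqrt h\big). \tag{A.1}$$

On $B_h$ the right side is at most $e^{cKr}h^{k/2}$. As $g_1(\mathbf u)=\mathbf{Hu}$, the cases $k=1,2,3,4$ give the four bounds. □

## APPENDIX B. DERIVATION OF THEOREM 3

Let $\mathcal A$ be either average in (5). It is linear, with $\mathcal A1=1$ and $\mathcal A\mathbf u=\mathbf 0$. Therefore the triple

$$\Big(f(\boldsymbol\mu)+\mathcal Ag,\quad \mathcal A(gg^T)-(\mathcal Ag)(\mathcal Ag)^T,\quad \mathcal A(\mathbf ug^T)\Big) \tag{B.1}$$

equals $(E(\mathbf y),\mathbf P_{\mathbf y},\mathbf P_{\mathbf{xy}})$ for the first average and $(\hat{\mathbf y},\hat{\mathbf P}_{\mathbf y},\hat{\mathbf P}_{\mathbf{xy}})$ for the second.

The entries of $g_2$ are quadratic forms and $\mathcal A(\mathbf u\mathbf u^T)=\mathbf P$, so $\mathbf m=\mathcal Ag_2$ is the same vector for both averages. By Lemma 2 and part 3 of Lemma 1, $\mathbf m=O(h)$.

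On $B_h$ we have $\mathbf u=O(h^{1/2})$, so Lemma 2 gives, uniformly there,

$$\mathbf ua^T=\mathbf u\mathbf u^T\mathbf H^T+O(h^2),\qquad aa^T=\mathbf H\mathbf u\mathbf u^T\mathbf H^T+O(h^2),\qquad bb^T=O(h^2).$$

Now write $g=a+b$. The functions $a$, $ab^T+ba^T$ and $\mathbf ub^T$ are odd, so Lemma 1 yields

$$\begin{aligned}
\mathcal Ag&=\mathcal Ab&&=\mathbf m+O(h^2),\\
\mathcal A(gg^T)&=\mathcal A(aa^T+bb^T)&&=\mathbf{HPH}^T+O(h^2),\\
\mathcal A(\mathbf ug^T)&=\mathcal A(\mathbf ua^T)&&=\mathbf{PH}^T+O(h^2).
\end{aligned} \tag{B.2}$$

The first line also shows that $(\mathcal Ag)(\mathcal Ag)^T=O(h^2)$. Hence, for both averages, the triple (B.1) is

$$\big(f(\boldsymbol\mu)+\mathbf m,\quad\mathbf{HPH}^T,\quad\mathbf{PH}^T\big)+O(h^2). \tag{B.3}$$

The true and UT triples therefore differ by $O(h^2)$. Comparing (B.3) with (3), and using $\mathbf m=O(h)$, gives the three rates for linear approximation. Every constant was formed from $r$, $w$ and $e^{cKr}$, and so depends only on $c$, $\lambda$, $M$ and $K$. □

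## APPENDIX C. DERIVATION OF REMARK 2

This appendix is not needed for Theorem 3. For the sigma-point average, redefine $r$ by $r^2=(c+\lambda)\max_jP^*_{jj}$. Then $\mathbf s_i\in B_h$ by (1), and the derivation of (B.3) is unchanged.

For the expectation, put $\rho(\mathbf u)=\exp(cK|\mathbf u|/\sqrt h)\ge1$. Inequality (A.1) holds on all of $\mathbb R^c$, and $|\mathbf u|\le h^{1/2}\rho(\mathbf u)/(cK)$. Hence every function averaged in Appendix B is bounded by a constant times $\rho^2$. It is then integrable by (6), so the odd terms still have expectation zero. Likewise, each pointwise $O(h^2)$ remainder is bounded on $\mathbb R^c$ by a constant times $h^2\rho^2$, and has expectation $O(h^2)$ by (6). Thus (B.2) and (B.3) hold for both averages, and the six rates follow as before.

Finally, if $\mathbf x\sim N(\boldsymbol\mu,h\mathbf P^*)$, then $\tilde{\mathbf x}/\sqrt h$ has the fixed distribution $N(\mathbf 0,\mathbf P^*)$. All its exponential moments are finite, so (6) holds. □
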